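# Minimax Rates for Testing the Maximum Degree of Stimulus-Locked Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several subjects watch the same movie, the covariance between their brain signals isolates a network that is driven by the stimulus and changes over time. Tan, Lu, Zhang and Liu (2019) test whether this network ever has a node of degree greater than $k$. With $n$ time points and $d$ regions, their power guarantee requires edges stronger than $n^{-2/5}\log^{1/2}(dn)$, however long the hub lasts. For every fixed $k\ge1$, we determine the minimax signal strength, up to constants, as a function of the duration of the hub. Under their assumptions it is $\{\log(dn)/n\}^{2/5}$ for an instantaneous hub. For a hub that lasts a fixed fraction of the experiment it falls polynomially, to $(n^{-(k+1)}\log d)^{2/(5k+4)}$. Thus the exponent depends on the degree being tested. A single test attains these rates without knowing the duration or the sparsity, and its level holds in finite samples with no undersmoothing. The results cover every Hölder smoothness above $1/2$. When $d\ge n^2$ they are also sharp at every level of sparsity.

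## 1 Introduction

In a natural viewing experiment, brain activity is recorded while subjects follow a continuous stimulus. Each recording mixes a response shared by all subjects with fluctuations specific to one of them. Covariances computed across subjects retain only the shared part. The inverse of this covariance defines the *stimulus-locked network*, a time-varying Gaussian graphical model. A basic scientific question is whether the network has *hubs*, that is, regions connected to many others.

Neykov et al. (2019) and Lu et al. (2017) developed tests and lower bounds for such questions in static graphs. For time-varying graphs, Lu et al. (2018) gave minimax estimators and tests of edge presence. The work closest to ours is Tan et al. (2019), who test whether the maximum degree ever exceeds $k$. They assume a twice differentiable covariance and at most $s$ nonzero entries in each column of its inverse. Their main results (Section 5.2 of that paper) give asymptotic level $\alpha$ if the bandwidth $h$ satisfies
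$$
\sqrt{nh^5}+s\sqrt{nh^9}+s\sqrt{\frac{\log^4(d/h)}{nh^2}}+\frac{\log^{22}(s)\log^8(d/h)}{nh}=o(1).\tag{1}
$$
The power tends to one if, at some time, $k+1$ edges at one node have strength
$$
\theta\ge C\sqrt{\log(d/h)/(nh)}\gg n^{-2/5}\log^{1/2}(dn).\tag{2}
$$
To our knowledge this is the best available guarantee for the problem, and no lower bound is known for the time-varying degree test.

In this paper, we find the minimax signal strength for hubs of every duration. For lasting hubs it is polynomially smaller than (2), and smaller than the error $n^{-2/5}$ with which an edge can be estimated at a given time. This gain cannot be obtained by averaging each edge over time. Under the null hypothesis a node may keep changing its neighbors, so its time-averaged degree can exceed $k$. We instead use the fact that, under the null, the *product* of any $k+1$ edge weights at a node vanishes at every time. We estimate a weighted time average of this product.

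Our approach draws on two lines of work. The first is de-biased inference for precision matrices (Janková and van de Geer, 2015; Ren et al., 2015). The second is the estimation of nonlinear functionals. For hubs of fixed duration, our power of $n$ is the one that Lepski et al. (1999) found for estimating an $L_r$ norm with even $r$, with $r$ replaced by $k+1$ of either parity. We also use their method of moment-matching priors. Multiresolution estimators of polynomial functionals appear in Kerkyacharian and Picard (1996) and Robins et al. (2008), and our index set is an optimized sparse grid of the kind studied by Griebel and Knapek (2000). The case $k=1$ is related to testing whether a quadratic functional vanishes (Comminges and Dalalyan, 2013). Appendix A extends the results to other graph properties.

## 2 Persistent Hubs in Stimulus-Locked Networks

### 2.1 A Statistical Model

We use the model of Tan et al. (2019). We observe $n$ independent copies $(Z_i,X_i,Y_i)$ of $(Z,X,Y)$, where $Z\in[0,1]$ and
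$$X=S+E_X,\qquad Y=S+E_Y.$$
Given $Z=z$, the vectors $S,E_X,E_Y\in\mathbb R^d$ are independent centered Gaussians with covariances $\Sigma(z),L_X(z),L_Y(z)$. Hence $\mathbb E(XY^T\mid Z=z)=\Sigma(z)$. Let $\Theta(z)=\Sigma(z)^{-1}$, with columns $\Theta_j(z)$. The graph $G(z)$ joins $j\neq l$ when $\Theta_{jl}(z)\ne0$.

Fix $\beta>1/2$ and $M\ge2$, and put $\beta_0=\lceil\beta\rceil-1$. Let $\mathcal U$ be the set of laws that satisfy the following.

**Assumption 1.** $Z$ has a density with values in $[1/M,M]$.

**Assumption 2.** Each $\Sigma_{jl}$ has derivatives of orders $0,\dots,\beta_0$ bounded by $M$, and $|\Sigma_{jl}^{(\beta_0)}(z)-\Sigma_{jl}^{(\beta_0)}(z')|\le M|z-z'|^{\beta-\beta_0}$.

**Assumption 3.** For all $j$ and $z$, we have $\|\Theta_j(z)\|_1\le M$, and the variances of $X_j$ and $Y_j$ given $Z=z$ are at most $M$.

For $\beta=2$ and suitable $M$, these follow from the assumptions of Tan et al. (2019) together with the variance bound that their proofs use. Neither the density nor $L_X,L_Y$ need be smooth. Throughout, $d\ge3$ and $\log(dn)\le n$, and we write
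$$
p=k+1,\qquad \kappa=(2\beta+1)p-1,\qquad g=\left\{\frac{\log(dn)}n\right\}^{1/(2\beta+1)},\qquad \rho=g^\beta .
$$

### 2.2 Inter-Subject Local Polynomial Estimators

Let $\langle x\rangle$ be the largest integer power of two not exceeding $x$. A dyadic interval is a set $[mb,(m+1)b)\subseteq[0,1]$, with $m$ an integer and $b$ a power of two. Let $\mathcal Z$ be the grid of midpoints of the dyadic intervals of length $\langle1/n\rangle$. We write $\operatorname{avg}_I$ for the average over $z\in I\cap\mathcal Z$.

Split the sample into a fold $D_0$ of size $\lfloor n/2\rfloor$ and folds $D_1,\dots,D_{p+1}$ of size $\lfloor n/(2p+2)\rfloor$. For a fold $D$, regress $X_iY_i^T$ entrywise on a polynomial in $Z_i$ of degree $\beta_0$. Use least squares on those $i\in D$ for which $Z_i$ lies in the dyadic interval of length $b$ containing $z$. Let $\hat\Sigma(z;D,b)$ be the fitted value at $z$.

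Our pilot is the CLIME estimator of Cai et al. (2011), with $\lambda=MC_0\rho$:
$$
\hat\Theta_j(z)\in\operatorname{argmin}\left\{\|x\|_1:\ \|\hat\Sigma(z;D_0,\langle g\rangle)x-\mathbf e_j\|_\infty\le\lambda\right\}.
$$
Ties are broken by a fixed rule, and undefined estimators are set to zero. The de-biased estimator of $\Theta_{jl}(z)$ is
$$
\hat F_{jl}(z;D,b)=\mathbf e_l^T\hat\Theta_j(z)+\mathbf e_j^T\hat\Theta_l(z)-\hat\Theta_j(z)^T\hat\Sigma(z;D,b)\hat\Theta_l(z).\tag{3}
$$
Let $F_{jl}(z)$ be the same expression with $\Sigma(z)$ in place of $\hat\Sigma(z;D,b)$.

### 2.3 Inference on Maximum Degree

The null hypothesis is
$$\mathcal G_0=\{P\in\mathcal U:\ G(z)\text{ has maximum degree at most }k\text{ for all }z\in[0,1]\}.$$
For $w\in[0,1]$, the alternative $\mathcal G_1(\theta,w,s)$ consists of those $P\in\mathcal U$ with two properties. First, $\|\Theta_j(z)\|_0\le s$ for all $j,z$. Second, there are distinct nodes $j,l_1,\dots,l_p$ and a closed interval $J\subseteq[0,1]$ of length $w$ such that
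$$|\Theta_{jl_r}(z)|\ge\theta\qquad\text{for all }r\in[p],\ z\in J.$$
The alternative of Tan et al. (2019) is the case $w=0$. Taking $s=d$ imposes no sparsity. Define
$$
\ell_w=\log\frac dw,\qquad t_w=\sqrt{\frac{\ell_w}{nw}},\qquad u_w=\left(\frac{\ell_w}{wn^{p}}\right)^{\beta/\kappa},
$$
with $t_0=u_0=\infty$.

A *signed star* consists of distinct nodes $j,l_1,\dots,l_p$ and signs $\varsigma_r\in\{\pm1\}$. For a given signed star, write $F_r=\varsigma_rF_{jl_r}$ and $\hat F_r=\varsigma_r\hat F_{jl_r}$. From now on, $h=\langle n^{-1/(2\beta+1)}\rangle$ and $\sigma=h^\beta$. Define increments and weights by
$$
\Delta_{r,0}(z)=\hat F_r(z;D_r,h),\qquad \Delta_{r,a}(z)=\hat F_r(z;D_r,2^{-a}h)-\hat F_r(z;D_r,2^{1-a}h)\quad(a\ge1),
$$
$$
\omega_r(z)=\{\sigma+|\hat F_r(z;D_{p+1},h)|\}^{-1}.
$$
For a dyadic interval $I$ of length $v\ge h$, put
$$
q=\lfloor\kappa^{-1}\log_2(v/h)\rfloor,\qquad\varepsilon=2^{-\beta q},\qquad \Lambda_q=\left\{\mathbf a\in\mathbb N_0^p:\|\mathbf a\|_1-\tfrac12\|\mathbf a\|_\infty\le(p-\tfrac12)q\right\}.
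$$
Our main statistic is
$$
T_I=\operatorname{avg}_I\ \sum_{\mathbf a\in\Lambda_q}\prod_{r=1}^p\omega_r(z)\Delta_{r,a_r}(z).\tag{4}
$$
The weights keep a strong edge from magnifying the errors in the other factors. The set $\Lambda_q$ lets one factor be resolved finely when the others are resolved coarsely.

---

**Algorithm 1.** Testing for a Hub of Unknown Duration.

**Input:** degree $k$; constants $C_0,A,C_1,K,C_2$, chosen in this order in Appendices C–E.

1. Reject if, for some $z\in\mathcal Z$ and $j$, at least $p$ coordinates of $\hat\Theta_j(z)$ other than the $j$th exceed $2M\lambda$ in absolute value.
2. For every signed star and every dyadic interval $J$ of length $w\ge g$, let $B=\langle16A\ell_w\rangle$.
   - (a) If $w/B\ge Kh$, cut $J$ into $B$ equal blocks. A block $I$ *votes* if $T_I\ge C_1\varepsilon^p$.
   - (b) Otherwise, cut $J$ into blocks of length $b=\langle t_w^{1/\beta}\rangle$. A block $I$ with first grid point $z_I$ *votes* if $\min_r\hat F_r(z_I;D_r,b)\ge C_2t_w$.
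3. Reject if, for some signed star and some $J$, more than half of the blocks vote.

**Output:** $\psi=1$ if Step 1 or Step 3 rejects, and $\psi=0$ otherwise.

---

The majority vote is the device behind the median of means (Nemirovsky and Yudin, 1983). It turns a moment bound for (4) into an exponential bound with the correct logarithmic factor.

## 3 Theoretical Results

### 3.1 Theoretical Results on Parameter Estimation

We first collect properties of the estimators, which follow from standard arguments. Let $\mathcal F$ be generated by $Z_1,\dots,Z_n$ and the observations in $D_0$.

**Proposition 1.** *Let $C_0$ and $n$ be sufficiently large. For each $P\in\mathcal U$, there is an event $\mathcal E\in\mathcal F$ of probability at least $1-2/n$ on which the following hold for all $z\in\mathcal Z$ and $j,l\in[d]$.*

*(a) $\|\hat\Theta_j(z)-\Theta_j(z)\|_\infty\le2M\lambda$ and $|F_{jl}(z)-\Theta_{jl}(z)|\le C\|\Theta_j(z)\|_0\,\rho^2$.*

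*(b) For every fold $D\ne D_0$, dyadic length $b\ge n^{-1}\log^2n$ and $x>0$, the estimator $\hat F=\hat F_{jl}(z;D,b)$ satisfies*
$$
|\mathbb E(\hat F\mid\mathcal F)-F_{jl}(z)|\le Cb^\beta,\qquad P\{|\hat F-\mathbb E(\hat F\mid\mathcal F)|\ge x\mid\mathcal F\}\le2e^{-cnb\min(x,x^2)}.
$$
*For (a) alone, the constants and the required size of $n$ depend only on $\beta$ and $M$.*

### 3.2 Theoretical Results on Topological Inference

The critical signal strength is
$$
\boxed{\ \theta^*(w,s)=\min\left\{\rho,\ \ t_w+u_w+s\rho^2\right\}.\ }\tag{5}
$$

**Theorem 1.** *Fix $k\ge1$ and $\alpha\in(0,1)$. The constants of Algorithm 1 and an integer $n_0$ can be chosen, depending only on $(k,\beta,M,\alpha)$, so that for all $n\ge n_0$,*
$$\sup_{P\in\mathcal G_0}P(\psi=1)\le\alpha.$$

**Theorem 2.** *With these choices there is $C=C(k,\beta,M,\alpha)$ such that, for all $n\ge n_0$, $w\in[0,1]$, $s\le d$ and $\theta\ge C\theta^*(w,s)$,*
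$$\inf_{P\in\mathcal G_1(\theta,w,s)}P(\psi=1)\ge1-\frac2n-\frac wd .$$
*Moreover, for every $k\geq0$, Step 1 alone has error at most $2/n$ on both $\mathcal G_0$ and $\mathcal G_1(C\rho,0,d)$, with $C$ and $n_0$ depending only on $(\beta,M)$.*

The next theorem shows that no test can improve on (5), even if it knows $w$ and $s$.

**Theorem 3.** *Fix $k\ge1$, and let $n,d\to\infty$. Let $w\in[0,1]$ and $s\in[k+2,d]$ depend on $n$. Assume that either $d\ge n^2$ or $s\rho^2\le t_w+u_w$. There is $c=c(k,\beta)>0$ such that, for $\theta=c\,\theta^*(w,s)$,*
$$
\inf_{\psi}\Big\{\sup_{P\in\mathcal G_0}P(\psi=1)+\sup_{P\in\mathcal G_1(\theta,w,s)}P(\psi=0)\Big\}\to1,
$$
*where the infimum is over all tests.*

We now specialize to $\beta=2$. Condition (1) forces $s=o\{n^{3/10}/\log^2(dn)\}$, so $s\rho^2=o(n^{-1/2})=o(t_w)$. Theorems 1–3 and the elementary relations (7)–(8) below then give the following.

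**Corollary 1.** *Let $\beta=2$, fix $k\ge1$, and let $n,d\to\infty$. Suppose that $s\ge k+2$ and that (1) holds for some bandwidth sequence. The minimax signal strength for a hub of duration $w$ is of order*
$$
\begin{cases}
\{\log(dn)/n\}^{2/5},& w\le\{\log(dn)/n\}^{1/5},\\[3pt]
\{\log(d/w)/(nw)\}^{1/2},&\{\log(dn)/n\}^{1/5}\le w\le n^{-1/5}\log(d/w),\\[3pt]
\{\log(d/w)/(wn^{k+1})\}^{2/(5k+4)},& w\ge n^{-1/5}\log(d/w).
\end{cases}
$$

Each case improves on (2). In the first, the gain is a factor exceeding $\log^{1/10}(dn)$, and it comes simply from thresholding CLIME. The other two cases require Step 2. For constant $w$, the power of $n$ is $n^{-4/9}$ for $k=1$, $n^{-3/7}$ for $k=2$, and $n^{-8/19}$ for $k=3$. Theorems 1 and 2 also replace (1) by the single condition $\log(dn)\le n$.

The dependence on $k$ has an informal explanation. Edges of strength $\theta$ can switch on and off on the time scale $b=\theta^{1/\beta}$. A network that switches at random, and never has degree above $k$, can match the first $k$ moments of the edge weights of a true hub. When $nb\theta^2\le1$, each period of length $b$ then carries information of order $(nb\theta^2)^{k+1}$. Equating the total over $w/b$ periods to $\ell_w$ gives $\theta=u_w$.

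## 4 Discussion

We have characterized how strong a hub must be for detection, in terms of its duration, its degree, and the smoothness and sparsity of the network. A lasting hub can be detected at a strength below the pointwise estimation error of its edges.

The results have several limitations. The rate (5) is for fixed $k$. For growing $k$ we prove only the upper bound $\rho$. Step 2 enumerates $O(d^{k+2})$ stars, the constants are conservative, and we make no claim about numerical performance. As in Tan et al. (2019), the time points are independent and the smoothness is known.

Our thresholds use the bound $M$ in place of bootstrap calibration. This knowledge costs arbitrarily little. Given any $a_n\to\infty$, run the algorithm with $M_n\to\infty$ so slowly that $C(M_n)\le a_n$ and $n_0(M_n)\le n$ for large $n$. Since $\mathcal U$ increases with $M$, this test has asymptotic level $\alpha$ for every fixed $M$. It also satisfies the power bound of Theorem 2 at strength $a_n\theta^*$ for large $n$.

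## Appendix A. Inference on Other Topological Structures

Let $\mathcal P$ be a graph property preserved under the addition of edges, and fix $p\ge2$. Restrict $\mathcal U$ to column sparsity $s$, where $s\geq p+1$ and $s\rho^2\le\sqrt{\log(d)/n}$. The null hypothesis is that $G(z)$ never has $\mathcal P$. The alternative is that some set of $p$ edges having $\mathcal P$ has strength at least $\theta$ throughout an interval of length $w$.

Modify Algorithm 1 in two ways. Step 1 rejects when the thresholded graph has $\mathcal P$. Step 2 runs over signed sets of $p$ edges having $\mathcal P$.

**Theorem 4.** *Theorem 1 and the first assertion of Theorem 2 hold for this test, with $p$ in place of $k+1$. If $\mathcal P$ is containment of a fixed connected graph with $p$ edges, then Theorem 3 holds as well.*

*Proof.* Step 1 selects only true edges on $\mathcal E$. The analysis of Step 2 uses the null only through (9) below. That bound still holds, because at each time one of the $p$ edges is absent and $s\rho^2\le\sqrt{\log(d)/n}$. There are at most $d^{2p}$ signed edge sets, which affects only the choice of $A$.

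For the lower bound, put the given graph, which has at most $p+1$ vertices, in place of the star in Sections F.1 and F.2. Under the null priors every component has fewer than $p$ edges, so it contains no copy of that graph. Section F.3 is not needed, since $s\rho^2\le t_w$. ∎

## Appendix B. Preliminaries

The letters $c,C$ denote positive constants that do not depend on $n,d,s,w$ or $P$. We record three facts about the rates.

Since $1/2<2\beta/(2\beta+1)<1$ and $1\le\log d\le n$, splitting $\log(dn)=\log d+\log n$ gives
$$\rho^2\le C\sqrt{\log(d)/n}\le Ct_w.\tag{6}$$
Next, $ng\rho^2=\log(dn)$ and $\log(dn)/(4\beta+2)\le\ell_g\le\log(dn)$. Hence
$$t_w\le\rho\quad\text{if }w\ge g,\qquad t_w\ge c\rho\quad\text{if }w\le4g.\tag{7}$$
Finally, with $x_w=\ell_wn^{-1/(2\beta+1)}/w$,
$$t_w=n^{-\beta/(2\beta+1)}x_w^{1/2},\qquad u_w=n^{-\beta/(2\beta+1)}x_w^{\beta/\kappa}.\tag{8}$$
Since $\beta/\kappa<1/2$, we have $u_w\ge t_w$ exactly when $x_w\le1$.

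We use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.2). Let $V_i$ be independent, each a product of two centered Gaussian variables with variances at most $M^3$. If $\max_i|W_i|\le C/m$ and $\sum_iW_i^2\le C/m$, then
$$P\Big\{\Big|\sum_iW_i(V_i-\mathbb EV_i)\Big|\ge x\Big\}\le2e^{-cm\min(x,x^2)}.$$

## Appendix C. Proof of Proposition 1

Fix a fold $D$ and a dyadic interval $I=[z_0,z_0+b)$ with $b\ge n^{-1}\log^2n$. Let $U(z)$ be the vector of the powers $0,\dots,\beta_0$ of $(z-z_0)/b$, and let
$$H=\frac1{|D|b}\sum_{i\in D,\ Z_i\in I}U(Z_i)U(Z_i)^T.$$
Assumption 1 gives $\lambda_{\min}(\mathbb EH)\ge c$ and $\mathbb EH_{11}\le M$. Each entry of $H$ is a sum of independent terms bounded by $C/(nb)$, with total variance at most $C/(nb)$. By Bernstein's inequality for bounded variables, $\lambda_{\min}(H)\ge c/2$ and $H_{11}\le2M$ except with probability $Ce^{-c'nb}$. There are at most $2n$ such intervals. For large $n$, these bounds therefore hold for all folds and intervals with probability at least $1-1/n$.

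On this event, for $z\in I$,
$$\hat\Sigma(z;D,b)=\sum_{i\in D,\ Z_i\in I}W_iX_iY_i^T,\qquad W_i=\frac{U(z)^TH^{-1}U(Z_i)}{|D|b}.$$
The weights satisfy $\max_i|W_i|\le C/(nb)$ and $\sum_i|W_i|\le C$, and they reproduce polynomials of degree $\beta_0$. By Taylor's theorem, the bias of each entry given the design is at most $Cb^\beta$.

Apply Bernstein's inequality with $D=D_0$ and $b=\langle g\rangle$, and take a union bound over at most $2nd^2$ entries and grid points. Since $ng\rho^2=\log(dn)$ and $\rho\le1$, a large $C_0$ gives
$$\max_{z\in\mathcal Z}\|\hat\Sigma(z;D_0,\langle g\rangle)-\Sigma(z)\|_{\max}\le C_0\rho$$
with conditional probability at least $1-1/n$. Let $\mathcal E$ be the intersection of the two events.

On $\mathcal E$, suppressing $z$, the vector $\Theta_j$ is feasible for CLIME. Thus $\|\hat\Theta_j\|_1\le\|\Theta_j\|_1\le M$. The error $\delta_j=\hat\Theta_j-\Theta_j$ then satisfies
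$$\|\Sigma\delta_j\|_\infty\le2\lambda,\qquad\|\delta_j\|_\infty\le2M\lambda,\qquad\|\delta_j\|_1\le4M\lambda\|\Theta_j\|_0.$$
The last bound holds because $\|\hat\Theta_j\|_1\le\|\Theta_j\|_1$ puts at least half of the $\ell_1$ norm of $\delta_j$ on the support of $\Theta_j$. Since $F_{jl}-\Theta_{jl}=-\delta_j^T\Sigma\delta_l$, part (a) follows. It uses only the fold $D_0$.

Given $\mathcal F$, the bias of (3) is at most $M^2Cb^\beta$. For $i\notin D_0$, the variables $\hat\Theta_j^TX_i$ and $\hat\Theta_l^TY_i$ are centered Gaussians with variances at most $M^3$. Bernstein's inequality gives (b). ∎

## Appendix D. Proof of Theorems 1 and 2

Both theorems follow from the next lemma, which is proved in Appendix E.

**Lemma 1.** *For each $A\ge2$ there are constants $C_1,K,C_2,C_3$ such that the following holds on $\mathcal E$ for large $n$. Fix a signed star and a dyadic interval $J$ of length $w\ge g$.*

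*(a) If $P\in\mathcal G_0$, then given $\mathcal F$, the probability that more than half of the blocks vote is at most $e^{-A\ell_w}$.*

*(b) Suppose that $F_r(z)\ge C_3(t_w+u_w)$ for all $r$ and all $z\in J\cap\mathcal Z$. Then given $\mathcal F$, the probability that at most half of the blocks vote is at most $e^{-A\ell_w}$.*

### D.1 Proof of Theorem 1

On $\mathcal E$, Step 1 selects only true edges, so it does not reject. There are at most $(2d)^{p+1}$ signed stars, and $1/w$ dyadic intervals of length $w$. By Lemma 1(a),
$$P(\psi=1)\le\frac2n+(2d)^{p+1}\sum_{w\in\{1,1/2,\dots\}}\frac1w\Big(\frac wd\Big)^A\le\frac2n+2(2d)^{p+1}d^{-A}.$$
Choose $A$ so that the last term is at most $\alpha/2$ for all $d\ge3$, and take $n_0\ge4/\alpha$. ∎

### D.2 Proof of Theorem 2

The identity $\Theta(z)-\Theta(z')=\Theta(z)\{\Sigma(z')-\Sigma(z)\}\Theta(z')$ gives
$$\|\Theta(z)-\Theta(z')\|_{\max}\le M^3|z-z'|^{\min(\beta,1)}.$$
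Moving to the nearest grid point thus changes each entry by at most $M^3\rho$. So Step 1 rejects on $\mathcal E$ whenever $\theta>4M\lambda+M^3\rho$. Only Proposition 1(a) was used, and this proves the assertion about Step 1. By (7), it also covers the cases $w<4g$ and $\theta^*=\rho$.

In the remaining case, $w\ge4g$ and $\theta\ge C(t_w+u_w+s\rho^2)$. The hub's interval contains a dyadic interval $J'$ of length $w'=\langle w/2\rangle\ge g$, and $t_{w'}+u_{w'}\le C'(t_w+u_w)$. By continuity, each $\Theta_{jl_r}$ has a constant sign $\varsigma_r$ on $J'$. For this signed star and large $C$, Proposition 1(a) gives
$$F_r(z)\ge\theta-C's\rho^2\ge C_3(t_{w'}+u_{w'})\qquad(z\in J'\cap\mathcal Z).$$
Lemma 1(b) now yields $P(\psi=0)\le2/n+w/d$. ∎

## Appendix E. Proof of Technical Lemmas in Appendix D

In this appendix we work on $\mathcal E$, and all probabilities and expectations are conditional on $\mathcal F$.

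We first check that Proposition 1(b) applies to every bandwidth in (4). If $\mathbf a\in\Lambda_q$, then $\|\mathbf a\|_\infty\le\bar a:=(2p-1)q$. Since $(2p-1)/\kappa\le2/(2\beta+1)$, the smallest bandwidth is at least
$$h^{1+2/(2\beta+1)}\ge\tfrac14n^{-(2\beta+3)/(2\beta+1)^2}.$$
This exceeds $n^{-1}\log^2n$ for large $n$, because $\beta>1/2$.

Define
$$\bar F_r=\sigma+|F_r|,\qquad \Omega=\prod_r\omega_r\bar F_r,\qquad V(z)=\sigma^{-1}\max_r|\hat F_r(z;D_{p+1},h)-F_r(z)|.$$
Since $\sigma\asymp(nh)^{-1/2}$, Proposition 1(b) bounds each fixed moment of $V(z)$ by a constant. Also $\omega_r\bar F_r\le1+V$, so $\mathbb E\Omega(z)^2\le C$. We need two further lemmas.

**Lemma 2.** *For $p\ge2$ and all $q\ge0$,*
$$\sum_{\mathbf a\in\mathbb N_0^p\setminus\Lambda_q}2^{-\beta\|\mathbf a\|_1}\le C2^{-\beta pq},\qquad\sum_{\mathbf a\in\Lambda_q}2^{(\|\mathbf a\|_1-\|\mathbf a\|_\infty)/2}\le C2^{(p-1)q/2}.$$

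**Lemma 3.** *Let $I$ be a dyadic interval of length $v\ge h$, and let $\Pi_I=\operatorname{avg}_I\prod_r\omega_rF_r$. Then $\mathbb E|T_I-\Pi_I|\le C\varepsilon^p$, where $C$ depends only on $(k,\beta,M)$.*

### E.1 Proof of Lemma 1

The vote of a block $I$ depends only on $\mathcal F$ and on the observations with $Z_i\in I$. So the votes are conditionally independent.

Under the null, at each time one edge of the star is absent, and $\|\Theta_j(z)\|_0\le p$. Proposition 1(a) and (6) give
$$\min_r|F_r(z)|\le C\sqrt{\log(d)/n}\qquad\text{for all }z\in\mathcal Z.\tag{9}$$

**Intervals in Step 2(a).** The block length $v=w/B$ satisfies $v\le1/\log d$ and $h/v\le2^{-\kappa q}\le\varepsilon^{2p}$. Hence
$$\sqrt{\log(d)/n}\le(nv)^{-1/2}\le C\sigma\varepsilon^p.$$
Under the null, (9) then gives $|\prod_r\omega_rF_r|\le C\varepsilon^p\Omega$, so $\mathbb E|\Pi_I|\le C\varepsilon^p$. By Lemma 3 and Markov's inequality, we can choose $C_1$ with two properties:

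- under the null, each block votes with probability at most $1/4$;
- under every law in $\mathcal U$, $P(|T_I-\Pi_I|>C_1\varepsilon^p)\le1/8$.

Let $C_4$ bound $\mathbb EV(z)$, and put $C_5=(2C_1)^{1/p}(2+8C_4)$. We have $\varepsilon\le2^\beta(h/v)^{\beta/\kappa}\le2^\beta K^{-\beta/\kappa}$. Choose $K\ge1$ so that $C_5\varepsilon\le1$. Since $h^{\kappa+1}\le n^{-p}$, we also have
$$\sigma\varepsilon\le2^\beta(h^{\kappa+1}B/w)^{\beta/\kappa}\le Cu_w.$$

For large $C_3$, the hypothesis of (b) therefore implies $F_r\ge C_5\sigma\varepsilon$. It follows that
$$\omega_rF_r\ge\frac{F_r}{\sigma+F_r+\sigma V}\ge\frac{C_5\varepsilon}{2+V}.$$
By Jensen's inequality, $\Pi_I\ge(C_5\varepsilon)^p(2+\operatorname{avg}_IV)^{-p}$. By Markov's inequality, this is at least $2C_1\varepsilon^p$ with probability at least $7/8$. Each block thus votes with probability at least $3/4$.

In both (a) and (b), Hoeffding's inequality bounds the error probability by $e^{-B/8}\le e^{-A\ell_w}$.

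**Intervals in Step 2(b).** Here $w<16AK\ell_wh$, so $t_w\ge c\sigma$ and $b\ge ch$. By (7), $t_w\le1$ and $b\le g\le w$. The number of blocks $N=w/b$ therefore satisfies
$$1\le N\le C\ell_w,\qquad Nnbt_w^2=\ell_w.$$

The bias of $\hat F_r(z_I;D_r,b)$ is at most $Ct_w$, and so is the right side of (9). Take $C_2\ge2$ large and $C_3\ge2C_2$. A block can then vote in case (a), or fail to vote in case (b), only if one of its $p$ estimators deviates from its mean by at least $C_2t_w/2$. By Proposition 1(b), this has probability at most $2p\exp(-cC_2nbt_w^2)$, where $c$ does not depend on $C_2$. At least half of the blocks err with probability at most
$$2^N\{2p\exp(-cC_2nbt_w^2)\}^{N/2}=(8p)^{N/2}e^{-cC_2\ell_w/2}.$$
This is at most $e^{-A\ell_w}$ for large $C_2$. ∎

### E.2 Proof of Lemma 2

Write $x=\|\mathbf a\|_\infty$ and $\delta=px-\|\mathbf a\|_1\ge0$. At most $(\delta+1)^p$ vectors share a given pair $(x,\delta)$. Moreover, $\mathbf a\in\Lambda_q$ exactly when $x\le q+\delta/(p-1/2)$. Summing a geometric series in $x$ bounds the first sum by
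$$\sum_{\delta\ge0}(\delta+1)^p\sum_{x>q+\delta/(p-1/2)}2^{-\beta(px-\delta)}\le C2^{-\beta pq}\sum_{\delta\ge0}(\delta+1)^p2^{-\beta\delta/(2p-1)}.$$
Since $p\ge2$, the second sum is likewise at most
$$\sum_{\delta\ge0}(\delta+1)^p\sum_{x\le q+\delta/(p-1/2)}2^{\{(p-1)x-\delta\}/2}\le C2^{(p-1)q/2}\sum_{\delta\ge0}(\delta+1)^p2^{-\delta/(4p-2)}.$$
Both series in $\delta$ converge. ∎

### E.3 Proof of Lemma 3

Let $\mathbb E'$ denote expectation given also the fold $D_{p+1}$, so that the weights are fixed. For $a\le\bar a$, write $\Delta_{r,a}=m_{r,a}+\xi_{r,a}$ with $m_{r,a}=\mathbb E'\Delta_{r,a}$. Set $m_{r,\bar a+1}=F_r-\sum_{a\le\bar a}m_{r,a}$, and $m_{r,a}=0$ for larger $a$. Then $F_r=\sum_am_{r,a}$, and Proposition 1(b) gives
$$|m_{r,a}|\le C\bar F_r2^{-\beta a}\quad(a\ge0),\qquad\mathbb E'\xi_{r,a}^2\le C\sigma^22^a\le C\bar F_r^22^a\quad(a\le\bar a).\tag{10}$$

**Upper bound for the bias.** Expanding $\prod_rF_r$ and using (10) and Lemma 2, we get
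$$|\mathbb E'T_I-\Pi_I|\le C\operatorname{avg}_I\Omega\sum_{\mathbf a\notin\Lambda_q}2^{-\beta\|\mathbf a\|_1}\le C\varepsilon^p\operatorname{avg}_I\Omega.$$

**Upper bound for the variance.** The difference $T_I-\mathbb E'T_I$ is the sum of $\operatorname{avg}_I\Xi_{\mathbf a,R}$ over $\mathbf a\in\Lambda_q$ and nonempty $R\subseteq[p]$, where
$$\Xi_{\mathbf a,R}=\prod_{r=1}^p\omega_r\prod_{r\in R}\xi_{r,a_r}\prod_{r\notin R}m_{r,a_r}.$$
The folds are independent, so (10) gives $\mathbb E'\Xi_{\mathbf a,R}^2\le C\Omega^22^{\sum_{r\in R}a_r}$.

Let $r^*$ attain $y=\max_{r\in R}a_r$. Partition $I$ into dyadic cells of length $\min(h,2^{1-y}h)$. There are at least $2^{y-1}v/h$ cells, and each has the same number of grid points. If $z,z'$ lie in different cells, then $\xi_{r^*,y}(z)$ and $\xi_{r^*,y}(z')$ are independent and centered. In that case $\mathbb E'\{\Xi_{\mathbf a,R}(z)\Xi_{\mathbf a,R}(z')\}=0$. Jensen's inequality within each cell now gives
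$$
\mathbb E'(\operatorname{avg}_I\Xi_{\mathbf a,R})^2\le C\frac hv\,2^{\sum_{r\in R}a_r-y}\operatorname{avg}_I\Omega^2\le C\frac hv\,2^{\|\mathbf a\|_1-\|\mathbf a\|_\infty}\operatorname{avg}_I\Omega^2.
$$
The last step uses $\|\mathbf a\|_\infty\le y+\sum_{r\notin R}a_r$.

By Lemma 2, the bound $h/v\le2^{-\kappa q}$ and the identity $\kappa-(p-1)=2\beta p$,
$$\mathbb E'|T_I-\mathbb E'T_I|\le C2^{-\kappa q/2}2^{(p-1)q/2}(\operatorname{avg}_I\Omega^2)^{1/2}=C\varepsilon^p(\operatorname{avg}_I\Omega^2)^{1/2}.$$
Add the two bounds, take the expectation over $D_{p+1}$, and use $\mathbb E\Omega^2\le C$. ∎

## Appendix F. Proof of Theorem 3

We use three lemmas, which are proved in Appendix G.

**Lemma 4.** *For $m\in[N_*]$, let $Q_1^m\ll Q_0^m$ be probability laws with $Q_1^m(\mathcal A)\le\Gamma Q_0^m(\mathcal A)^{1/4}$ for all events $\mathcal A$. Let $\mathbb P_0=\bigotimes_mQ_0^m$. Let $\mathbb P_1$ be the mixture obtained by replacing one uniformly chosen factor $Q_0^m$ by $Q_1^m$. Then*
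$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le N_*^{-1/4}+\Gamma N_*^{-1/8}.$$

**Lemma 5.** *There are $c_0>0$ and finitely supported laws $\nu_0,\nu_1$ on $[0,1]^p$, depending only on $p$, that agree on all polynomials of degree at most $p-1$. They satisfy $\min_r\mu_r=0$ for $\mu\sim\nu_0$, and $\min_r\mu_r\ge c_0$ for $\mu\sim\nu_1$.*

**Lemma 6.** *Let $m_0\ge1$. For $\mu\in[0,1]^p$, let $P_\mu$ be the law of at most $m_0$ independent vectors $S_i\sim N_{p+1}\{0,\Theta^{(i)}(\mu)^{-1}\}$. Suppose that each $\Theta^{(i)}$ is affine in $\mu$, with $\|\Theta^{(i)}(\mu)-\mathbf I\|_2\le\tau_0$. If $\eta=16\tau_0\sqrt{m_0}\le1/2$, then*
$$\chi^2\Big(\int P_\mu\,d\nu_1\,\Big\|\int P_\mu\,d\nu_0\Big)\le C\eta^{2p}.$$

We construct three pairs of priors, on the null and on the alternative, whose mixtures have total variation distance tending to zero. Their signal strengths are at least constant multiples of

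- $\min(\rho,t_w)$, in all cases;
- $u_w$, when $x_w\le1$;
- $\min(\rho,s\rho^2)$, when $d\ge n^2$ and $s\ge2p+6$.

These suffice. If $x_w>1$, then $u_w\le t_w$ by (8). If $s<2p+6$, then $s\rho^2\le Ct_w$ by (6). So under the hypotheses of the theorem, the largest available strength is at least $c\theta^*$.

**Reduction.** Take $Z$ uniform and $L_X=L_Y=\mathbf I/2$. The data can be simulated from $(Z_i,S_i)_{i\le n}$, so we may assume that these are observed. With probability tending to one, every interval of length $v\ge n^{-3/4}$ contains at most $4nv$ design points. Indeed, by Chernoff's bound, each of $\lceil n^{3/4}\rceil$ equal cells contains at most $4/3$ times its expected count. We condition on such a design.

**Smoothness.** Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and has support in $(-1/3,4/3)$. For an interval $I$ with left endpoint $z_0$ and length $b$, let $\phi_I(z)=\phi\{(z-z_0)/b\}$. Below, $\gamma>0$ is a small constant, and $C$ does not depend on it.

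In the first two constructions, $\Theta$ is block diagonal with blocks of size at most $p+1$. The $m$th derivatives of the entries of $\Theta-\mathbf I$ are bounded by $C\tau b^{-m}$ for $0\le m\le\beta_0+1$, where $b\le1$ and $\tau\le\gamma b^\beta$. Differentiating the inverse gives bounds of the same form for $\Sigma-\mathbf I$. In particular,
$$|\Sigma_{jl}^{(\beta_0)}(z)-\Sigma_{jl}^{(\beta_0)}(z')|\le C\tau b^{-\beta_0}\min(1,|z-z'|/b)\le C\gamma|z-z'|^{\beta-\beta_0}.$$
Assumptions 2 and 3 therefore hold for small $\gamma$.

**Slots.** Given $w'\in(0,1]$, consider the intervals $J=[3mw',(3m+1)w']\subseteq[0,1]$ with $m\in\mathbb N_0$. There are at least $1/(4w')$ of them. Their concentric triples $\tilde J$, taken half-open, are disjoint. Form $\lfloor d/(p+1)\rfloor$ disjoint groups of $p+1$ nodes, and designate a star in each.

A *slot* is a pair of a group and an interval $J$. Its data are the group's coordinates of those $S_i$ with $Z_i\in\tilde J$. There are $N_*\ge ce^{\ell_{w'}}$ slots. We give $\Theta$ a unit diagonal and place weights only on the designated stars, with supports inside the intervals $\tilde J$. The column sparsity is then at most $k+2$. If the weights are independent across slots, so are the data. By Lemma 4, and since $\ell_{w'}\to\infty$, it suffices to show in each slot that
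$$Q_1(\mathcal A)\le\exp(C\gamma^2\ell_{w'})\,Q_0(\mathcal A)^{1/4}\qquad\text{for all }\mathcal A.\tag{11}$$

We also use a Gaussian identity. For $W\sim N(0,1)$ and complex $y$ with $|y|\le1/4$,
$$\mathbb E\big|(1+y)^{1/2}e^{-yW^2/2}\big|^2=\Big(1+\frac{|y|^2}{1+2\operatorname{Re}y}\Big)^{1/2}\le e^{|y|^2}.\tag{12}$$

### F.1 Lower Bound of Order $\min(\rho,t_w)$

Let $w'=\max(w,g)$ and $\tau=\gamma t_{w'}$. By (7),
$$c\gamma\min(\rho,t_w)\le\tau\le\gamma(w')^\beta,$$
so the smoothness argument applies with $b=w'$. Under $Q_0$, all edge weights vanish. Under $Q_1$, all $p$ weights equal $\tau\phi_J$.

The slot contains at most $12nw'$ observations. Diagonalizing each precision matrix and applying (12) gives
$$1+\chi^2(Q_1\|Q_0)\le\exp(Cnw'\tau^2)=\exp(C\gamma^2\ell_{w'}).$$
The Cauchy–Schwarz inequality yields (11).

### F.2 Lower Bound of Order $u_w$

Suppose that $x_w\le1$, and take $w'=w$. By (8) and $p/\kappa\le2/3$, the number $b_0=u_w^{1/\beta}$ satisfies
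$$n^{-2/3}\le b_0\le n^{-1/(2\beta+1)}\le w.$$
Set $N=\lceil w/b_0\rceil$, $b=w/N\in[b_0/2,b_0]$ and $\tau=\gamma b^\beta$.

Divide $\tilde J$ into consecutive cells $I_1,\dots,I_{3N}$ of length $b$. For vectors $\mu_1,\dots,\mu_{3N}\in[0,1]^p$, give the $r$th edge of the star the weight
$$f_r(z)=\tau\phi_J(z)\prod_{m=1}^{3N}\big\{1-(1-\mu_{m,r})\phi_{I_m}(z)\big\}.$$
Near any point, at most two factors of the product differ from one. The required derivative bounds therefore hold.

Let $Q_0$ and $Q_1$ be the laws of the slot's data when the $\mu_m$ are drawn independently from $\nu_0$ and $\nu_1$, respectively. On $I_m$, the $m$th factor equals $\mu_{m,r}$. Under $\nu_0$, some edge is thus absent at every time. The center then has degree at most $k$, and each leaf has degree at most $1\le k$. Under $\nu_1$, every edge has weight at least $c_0^2\tau\ge c\gamma u_w$ throughout $J$.

Neighboring bumps overlap, so we compare $Q_0$ and $Q_1$ in two steps. Let $Q'$ use $\nu_1$ for even $m$ and $\nu_0$ for odd $m$. Condition on the odd-indexed vectors, which have the same law under $Q'$ and $Q_0$. The even bumps have disjoint supports. On each such support the precision matrix is affine in the single vector $\mu_m$. Off these supports it does not depend on the even-indexed vectors.

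Lemma 6 applies to each even bump with $m_0=8nb$ and $\tau_0=\sqrt p\,\tau$, because
$$\eta^2=C\gamma^2nb^{2\beta+1}\le C\gamma^2\le1/4.$$
The quantity $1+\chi^2$ is multiplicative over independent factors. By joint convexity, averaging over the odd-indexed vectors preserves the resulting bound. Hence
$$1+\chi^2(Q'\|Q_0)\le\exp(CN\eta^{2p})\le\exp(C\gamma^{2p}wn^pb^\kappa)\le\exp(C\gamma^2\ell_w)=:\Gamma.$$
Conditioning on the even-indexed vectors gives $1+\chi^2(Q_1\|Q')\le\Gamma$ in the same way. Two applications of the Cauchy–Schwarz inequality give
$$Q_1(\mathcal A)\le\{\Gamma Q'(\mathcal A)\}^{1/2}\le\Gamma^{3/4}Q_0(\mathcal A)^{1/4},$$
which proves (11).

### F.3 Lower Bound of Order $\min(\rho,s\rho^2)$

This is a time-varying version of the construction of Ren et al. (2015). Assume that $d\ge n^2$ and $s\ge2p+6$. Set
$$N=\lceil1/g\rceil,\qquad\tau=\gamma\rho,\qquad s'=\min\{\lfloor(s-p-1)/2\rfloor,\lfloor1/\rho\rfloor\}\ge\tfrac14\min(s,1/\rho).$$
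Then $Ns'\le2/(g\rho)\le2n^{3/4}\le2d^{3/8}$.

Divide $[0,1]$ into equal cells $I_1,\dots,I_N$. Let $\mathbf x$ be the indicator vector of the first $p+1$ nodes. From the other nodes, form $Ns'$ disjoint pools of size $R=\lfloor(d-p-1)/(Ns')\rfloor$, and assign $s'$ pools to each cell. Draw one node uniformly and independently from each pool. Let $\xi_m$ be the indicator vector of the nodes drawn for cell $m$.

The null law has $\Sigma=\mathbf I$. Under the alternative,
$$\Sigma(z)=\mathbf I+\Psi(z),\qquad\Psi=\mathbf x\mathbf v^T+\mathbf v\mathbf x^T,\qquad\mathbf v(z)=\tau\sum_m\phi_{I_m}(z)\xi_m.$$
Since $\mathbf x\perp\mathbf v$,
$$\Theta=\mathbf I+\frac{\|\mathbf v\|_2^2\,\mathbf x\mathbf x^T+(p+1)\mathbf v\mathbf v^T-\Psi}{1-(p+1)\|\mathbf v\|_2^2}.$$
At every time, $\|\mathbf v\|_0\le2s'$, $\|\mathbf v\|_1\le2\gamma$ and $\|\mathbf v\|_2^2\ge s'\tau^2$. Each nonzero entry of $\Psi$ is one of the functions $\tau\phi_{I_m}$. For small $\gamma$, the law therefore belongs to $\mathcal U$ and has column sparsity at most $p+1+2s'\le s$. On all of $[0,1]$, node 1 is joined to nodes $2,\dots,p+1$ with strength at least
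$$s'\tau^2\ge\tfrac14\gamma^2\min(s\rho^2,\rho).$$

Let primes on $\mathbf v,\Psi,\xi_m$ denote an independent draw. For one observation, the null expectation of the product of the two likelihood ratios is
$$\det(\mathbf I-\Psi\Psi')^{-1/2}=\{1-(p+1)\mathbf v^T\mathbf v'\}^{-1}\le\exp\{2(p+1)\mathbf v^T\mathbf v'\}.$$
The overlap $O=\sum_m\xi_m^T\xi_m'$ is binomial with parameters $Ns'$ and $1/R$. Moreover,
$$\sum_i\mathbf v(Z_i)^T\mathbf v'(Z_i)\le8ng\tau^2O\le12\gamma^2O\log d.$$
Consequently,
$$1+\chi^2\le\mathbb E\,d^{C\gamma^2O}\le\exp(Ns'd^{C\gamma^2}/R)\le\exp(Cd^{C\gamma^2-1/4}),$$
which tends to one for small $\gamma$. This completes the proof of Theorem 3. ∎

## Appendix G. Proof of Technical Lemmas in Appendix F

### G.1 Proof of Lemma 4

Let $L_m=dQ_1^m/dQ_0^m$ and $\bar L_m=L_m1\{L_m\le N_*^{1/2}\}$. Markov's inequality gives $Q_0^m(L_m>N_*^{1/2})\le N_*^{-1/2}$. Thus
$$\mathbb E_0(L_m-\bar L_m)=Q_1^m(L_m>N_*^{1/2})\le\Gamma N_*^{-1/8}.$$
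Under $\mathbb P_0$, the $\bar L_m$ are independent with variances at most $N_*^{1/2}$. Hence
$$2\operatorname{TV}(\mathbb P_0,\mathbb P_1)=\mathbb E_0\Big|N_*^{-1}\sum_mL_m-1\Big|\le N_*^{-1/4}+2\Gamma N_*^{-1/8}.\qquad∎$$

### G.2 Proof of Lemma 5

Let $\mathcal V=\{\mu\in[0,1/2]^p:\min_r\mu_r=0\}$. A polynomial that vanishes on $\mathcal V$ is divisible by $\mu_1\cdots\mu_p$. If its degree is at most $p-1$, it is therefore zero. It follows that evaluations at some points $v_1,\dots,v_N\in\mathcal V$ form a basis for the dual of the space of polynomials of degree at most $p-1$.

Let $\nu_1$ be uniform on the shifted points $v_m+c_0(1,\dots,1)$. On that polynomial space, integration against $\nu_1$ equals $\sum_m\pi_m(c_0)\delta_{v_m}$ for unique coefficients $\pi_m(c_0)$. These are continuous in $c_0$, sum to one, and equal $1/N$ at $c_0=0$. For small $c_0\in(0,1/2]$ they are all positive. Take $\nu_0=\sum_m\pi_m(c_0)\delta_{v_m}$. ∎

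### G.3 Proof of Lemma 6

Let $\bar\mu$ be the mean of $\nu_0$, and write $\bar\Theta^{(i)}=\Theta^{(i)}(\bar\mu)$. Define
$$\Psi_i=(\bar\Theta^{(i)})^{-1/2}\{\Theta^{(i)}(\mu)-\bar\Theta^{(i)}\}(\bar\Theta^{(i)})^{-1/2},\qquad W_i=(\bar\Theta^{(i)})^{1/2}S_i.$$
The matrix $\Psi_i$ is linear in $\mu-\bar\mu$, and $\|\Psi_i\|_2\le4\tau_0$. Under $P_{\bar\mu}$, the $W_i$ are independent standard Gaussian vectors. For complex $\zeta$, put
$$L_\mu(\zeta)=\prod_i\exp\Big\{\tfrac12\operatorname{tr}\log(\mathbf I+\zeta\Psi_i)-\tfrac\zeta2W_i^T\Psi_iW_i\Big\},$$
so that $L_\mu(1)=dP_\mu/dP_{\bar\mu}$.

For $|\zeta|\le1/\eta$, every eigenvalue of $\zeta\Psi_i$ has modulus at most $1/(4\sqrt{m_0})$. Thus $L_\mu$ is analytic on a neighborhood of this disc, and (12) gives $\mathbb E_{\bar\mu}|L_\mu(\zeta)|^2\le e^{(p+1)/16}$ there.

Write $L_\mu(\zeta)=\sum_mH_m(\mu)\zeta^m$. Each $H_m$ is a homogeneous polynomial of degree $m$ in $\mu-\bar\mu$, with coefficients depending on the data. Cauchy's formula and Minkowski's inequality give $\|H_m(\mu)\|_{L^2(P_{\bar\mu})}\le C\eta^m$.

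Let $q_j=\int L_\mu(1)\,d\nu_j$ for $j=0,1$. By Lemma 5, the terms with $m<p$ cancel in $q_1-q_0$. Hence
$$\|q_1-q_0\|_{L^2(P_{\bar\mu})}\le C\sum_{m\ge p}\eta^m\le C\eta^p.$$

It remains to bound $q_0$ from below. We have $\int\Psi_i\,d\nu_0=0$, and $\log(1+y)\ge y-y^2$ for real $|y|\le1/2$. Jensen's inequality therefore gives
$$q_0\ge\exp\Big(-\tfrac12\sum_i\int\|\Psi_i\|_F^2\,d\nu_0\Big)\ge\exp\{-(p+1)\eta^2/32\}\ge c.$$
The divergence $\mathbb E_{\bar\mu}\{(q_1-q_0)^2/q_0\}$ is thus at most $C\eta^{2p}$. ∎
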